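# Path-Based Clustering: Hardness of the Global Optimum and an Almost-Linear-Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-based clustering, as introduced by Fischer and Buhmann, minimizes a normalized sum of minimax distances within clusters. It is $k$-means with free centroids on an ultrametric. The known exact algorithms solve a different problem, in which centers must be data points, and can lose a factor of two. We settle the complexity of the original problem. Its global optimum is strongly NP-hard to find and W[1]-hard in $k$, even for points on a line, and there is no fully polynomial approximation scheme unless P = NP. Nevertheless, for every $k$, a $(1+\varepsilon)$-optimal partition can be computed deterministically from the minimum spanning tree in time $(1/\varepsilon)^{O(1/\varepsilon)}n^{1+o(1)}$. The algorithm works for all tree metrics. It rests on a structure theorem: in some $(1+\varepsilon)$-optimal partition, each tree edge splits only $O(1/\varepsilon)$ clusters.

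## 1 Introduction

A clustering method needs a measure of dissimilarity and an objective. When clusters are elongated, two objects should count as close if a chain of short steps joins them. For a set $U$ of $n$ objects with symmetric dissimilarities $d_0\ge0$, this leads to the *minimax distance*
$$d(x,y)=\min_{x=x_0,\dots,x_t=y}\ \max_{1\le i\le t}d_0(x_{i-1},x_i),\qquad d(x,x)=0.$$
Fischer and Buhmann [1] proposed to partition $U$ into at most $k$ clusters so as to minimize
$$\sum_C \operatorname{cost}(C),\qquad \operatorname{cost}(C)=\frac1{|C|}\sum_{\{x,y\}\subseteq C}d(x,y). \tag{1}$$
We write $\mathrm{OPT}_k$ for the minimum.

Their agglomerative method can stop at a local optimum. This motivated the global optimal path-based clustering (GOPC) algorithm of Liu and Zhang [2]. GOPC is exact for the $k$-medoids objective, rather than for (1). The question behind it therefore remains: can (1) be optimized efficiently? We give the following answer.

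- **Approximation.** For every $k$ and $\varepsilon$, a $(1+\varepsilon)$-optimal partition can be found from the minimum spanning tree (MST) in time $(1/\varepsilon)^{O(1/\varepsilon)}n^{1+o(1)}$ (Theorem 2). The bound does not depend on $k$.
- **Exact optimization.** The optimum can be found in time $n^{O(k)}$ (Theorem 3). The problem is strongly NP-hard and W[1]-hard in $k$. Unless P = NP, no approximation scheme runs in time polynomial in both $n$ and $1/\varepsilon$ (Theorem 4).

Section 2 reviews earlier work. Section 3 develops the algorithms, Section 4 proves hardness, and Section 5 concludes.

## 2 Related work

Fischer, Roth and Buhmann [3] showed that minimax distances are squared Euclidean distances, so (1) is a $k$-means objective. They derived an approximation scheme from this embedding. Such general-purpose schemes are exponential in $k$; see also [4]. Euclidean $k$-means with unrestricted $k$ is APX-hard [5], and it is W[1]-hard in $k$ already in three dimensions [6]. These lower bounds do not cover ultrametrics. Approximation schemes for unrestricted $k$ are known in fixed dimension, and in minor-free graphs with centers at vertices [7]. Neither setting covers (1), whose centers range over a space of dimension up to $n-1$.

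With centers restricted to data points, ultrametric clustering is easy. Besides GOPC, exact algorithms were given by Cohen-Addad et al. [8] for $k$-median and by Beer et al. [9] for $k$-center. Draganov et al. [10] solve the discrete $k$-center, $k$-median and $k$-means problems for all $k$ in sorting time. Exact medoids approximate (1) within a factor of two (Section 3.1). We know of no better earlier polynomial-time guarantee for unrestricted $k$, and of no earlier hardness proof.

Several of our tools are standard. The balanced decomposition of a tree follows Frederickson [11]. Geometric trimming of dynamic programs is treated by Woeginger [12], and Lampis [13] combines it with decompositions of logarithmic depth. The reduction uses the diagonal shift of weighted kernel $k$-means [14], and its choice gadget is modeled on Edmonds' greedy vertices of a base polytope [15]. The main new ingredients are Theorem 1 and the reduction itself.

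## 3 Proposed method

Table 1 collects the notation.

**Table 1. Notation**

| Symbol | Meaning |
|---|---|
| $T,\ w_e$ | A tree representing $d$, and its edge lengths |
| $\phi(v)$ | The vector representing node $v$ |
| $\mu_C$ | The centroid of $\phi(C)$ |
| $p_e(C)$ | The fraction of $C$ below edge $e$ |
| $r$ | An integer of order $1/\varepsilon$ |

### 3.1 Problem formulation

Place each inner node of the single-linkage dendrogram at half its merge height. The path length between two leaves is then their minimax distance. The dendrogram is obtained from the MST in $O(n\log n)$ time, and the MST from $d_0$ in $O(n^2)$ time. Running times count arithmetic operations and comparisons.

This section uses only that $d$ is a tree metric. Let $T$ be a tree with lengths $w_e\ge0$ whose leaves are the $n\ge2$ objects. Using edges of length zero, we may assume that $T$ has maximum degree three and at most $2n$ nodes.

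Root $T$ anywhere. Let $\phi(v)_e=1$ if $e$ lies on the path from the root to $v$, and $\phi(v)_e=0$ otherwise. With $\|z\|^2=\sum_e w_ez_e^2$, we have $d(x,y)=\|\phi(x)-\phi(y)\|^2$. Changing the root replaces some coordinates $z_e$ by $1-z_e$ and preserves all distances. The centroid $\mu_C$ has coordinates $p_e(C)$.

**Property 1.** For every nonempty $C\subseteq U$ and every vector $c$,
$$\operatorname{cost}(C)=|C|\sum_e w_e\,p_e(C)\bigl(1-p_e(C)\bigr), \tag{2}$$
$$\sum_{x\in C}\|\phi(x)-c\|^2=\operatorname{cost}(C)+|C|\,\|\mu_C-c\|^2. \tag{3}$$

Equation (2) counts the pairs separated by each edge. Equation (3) is the variance decomposition in each coordinate. Hence
$$\mathrm{OPT}_k=\min_{c_1,\dots,c_k}\sum_{x\in U}\min_j\|\phi(x)-c_j\|^2. \tag{4}$$
The same identities hold for objects with positive masses.

The sum $\sum_{x\in C}d(x,y)$ is at least $\operatorname{cost}(C)$, and its average over $y\in C$ is $2\operatorname{cost}(C)$. Optimal medoids therefore give a partition of cost at most $2\,\mathrm{OPT}_k$.

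This factor is tight. Take $k=3$ and two groups far apart. One consists of two objects at distance 1. The other consists of $t$ coincident objects and one object at distance $1-1/t$ from them. Optimal medoids split the first group, giving cost $(t-1)/(t+1)$. Splitting the second group gives cost $1/2$.

### 3.2 Properties of centroids

**Definition 1.** An edge *splits* a cluster if the cluster has objects on both of its sides. The *width* of a partition is the largest number of clusters split by one edge.

A dynamic program on $T$ has to remember every cluster split by the current edge, so we need near-optimal partitions of small width. For a node $o$, put
$$s_o(C)=|C|\,\|\mu_C-\phi(o)\|^2=\sum_{x\in C}d(x,o)-\operatorname{cost}(C).$$
This is the loss incurred by moving the center of $C$ to $o$.

**Lemma 1.** Suppose that an edge with endpoint $o$ splits $C$ into $P$ and $Q$. Let $p=|P|/|C|$ and $q=|Q|/|C|$. Then
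$$s_o(C)=p\,s_o(P)+q\,s_o(Q),$$
$$\operatorname{cost}(C)=\operatorname{cost}(P)+\operatorname{cost}(Q)+q\,s_o(P)+p\,s_o(Q).$$

*Proof.* Root $T$ at $o$. Then $\phi(o)=0$, and $\mu_P$ and $\mu_Q$ have disjoint supports. Since $\mu_C=p\mu_P+q\mu_Q$,
$$s_o(C)=|C|\bigl(p^2\|\mu_P\|^2+q^2\|\mu_Q\|^2\bigr),$$
which is the first identity. The second follows because $\operatorname{cost}+s_o$ is additive over disjoint sets. ∎

The lemma shows that a center at $o$ lets all clusters split by the edge be cut there without loss. Each keeps the part with larger $s_o$ and sends the other part to $o$. If enough clusters are cut, we can pay for the center at $o$ by giving up one of them.

**Theorem 1.** For every tree metric and all integers $k,r\ge1$, some partition into at most $k$ clusters has width at most $r+2$ and cost at most $(1+1/r)\,\mathrm{OPT}_k$.

*Proof.* A *mixed solution* consists of a set $O$ of nodes and a family $\mathcal F$ of disjoint nonempty subsets of $U$, with $|O|+|\mathcal F|\le k$. Its value is
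$$\Psi=\Bigl(1+\frac1r\Bigr)\sum_{C\in\mathcal F}\operatorname{cost}(C)+\sum_{x\in U\setminus\bigcup\mathcal F}d(x,O),$$
where $d(x,\emptyset)=\infty$. Choose a mixed solution minimizing $\Psi$ and, subject to this, minimizing $|\mathcal F|$. Then $\Psi\le(1+1/r)\,\mathrm{OPT}_k$.

Let $\theta=1/(r+1)$. Call $C$ *balanced at $e$* if $\theta\le p_e(C)\le1-\theta$.

*Step 1: at most $r$ members of $\mathcal F$ are balanced at any edge.* Suppose that $C_0,\dots,C_r$ are balanced at $e$. Let $o$ be an endpoint of $e$, write $s=s_o$, and number the clusters so that $s(C_0)$ is smallest.

Remove $C_0$ from $\mathcal F$ and add $o$ to $O$. The contribution of the objects of $C_0$ rises by at most $s(C_0)$.

For each $i\ge1$, let $e$ split $C_i$ into $P$ and $Q$, with $s(P)\ge s(Q)$. Replace $C_i$ by $P$ and serve $Q$ from $o$. By Lemma 1 and $q\ge\theta$, the change is at most
$$\begin{aligned}
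&(1+\tfrac1r)\bigl(\operatorname{cost}(P)-\operatorname{cost}(C_i)\bigr)+\operatorname{cost}(Q)+s(Q)\\
&\quad\le s(Q)-(1+\tfrac1r)\bigl(q\,s(P)+p\,s(Q)\bigr)\\
&\quad\le s(Q)-(1+\tfrac1r)\bigl(\theta s(P)+(1-\theta)s(Q)\bigr)\\
&\quad=-\frac{s(P)}r\le-\frac{s(C_i)}r\le-\frac{s(C_0)}r .
\end{aligned}$$
In total $\Psi$ does not increase, while $|\mathcal F|$ decreases. This is a contradiction.

*Step 2: rounding.* For $C\in\mathcal F$, form a center from $\mu_C$ by rounding every coordinate at which $C$ is not balanced to the nearer of 0 and 1. If the smaller side of such an edge holds a fraction $p<\theta$ of $C$, its contribution changes from $|C|w_ep(1-p)$ to $|C|w_ep$. It grows by a factor of at most $1/(1-\theta)=1+1/r$, which is already included in $\Psi$.

Add the centers $\phi(o)$ for $o\in O$. Assign each object to its nearest center, breaking ties by a fixed order of the centers. By (3), the resulting partition costs at most $\Psi$.

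*Step 3: width.* Fix an edge $e$. By Step 1, at most $r$ centers have $c_e\notin\{0,1\}$. For any other center $c$, define its *far side* $V$ as the side of $e$ on which $\phi(\cdot)_e\ne c_e$. Let $v$ be the endpoint of $e$ in $V$.

We claim that $c_f=\phi(v)_f$ for every edge $f$ inside $V$. If $c=\phi(o)$, this holds because $o\notin V$. If $c$ comes from $C\in\mathcal F$, then $V$ holds less than a fraction $\theta$ of $C$. The side of $f$ not containing $v$ is a subset of $V$, so $c_f$ was rounded to $\phi(v)_f$.

Consequently,
$$\|\phi(x)-c\|^2=\|\phi(v)-c\|^2+d(v,x)\qquad(x\in V).$$
All objects in $V$ thus rank the centers with far side $V$ in the same order. At most one of these centers receives objects from $V$. A cluster split by $e$ has objects on both sides, so at most two split clusters have $c_e\in\{0,1\}$. The width is at most $r+2$. ∎

### 3.3 NOPC algorithm

We now describe the near-optimal path-based clustering (NOPC) algorithm. Let $0<\varepsilon\le1$, and set
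$$r=\lceil5/\varepsilon\rceil,\qquad R=r+2,\qquad \mathbb G=\{0,1/r,\dots,1\}.$$
The first two lemmas prepare the tree.

**Lemma 2.** In $O(n\log n)$ time one can either find a partition of cost zero, or change the lengths so that:

1. every nonzero length lies in $[1,3rn^4]$;
2. for $\alpha\le2$, every $\alpha$-optimal partition for the new lengths is $(\alpha+1/r)$-optimal for the old ones.

*Proof.* Let $\omega\ge0$ be the least number such that deleting all edges longer than $\omega$ leaves the objects in at most $k$ components. It is found by sorting and binary search. If $\omega=0$, these components have cost zero.

Suppose that $\omega>0$. By (2), an edge contributes at most $nw_e/4$ to any partition, and at least $w_e/2$ if it splits a cluster. Every partition into at most $k$ clusters is split by an edge of length at least $\omega$. The components above are split by no longer edge. Therefore
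$$\omega/2\le\mathrm{OPT}_k\le n^2\omega/2.$$

Set lengths below $\omega/(rn^2)$ to zero, and cap all lengths at $3n^2\omega$. The optimum does not increase. An $\alpha$-optimal partition for these lengths costs at most $n^2\omega$, so no capped edge splits any of its clusters. Restoring the short edges adds at most $\omega/(2r)\le\mathrm{OPT}_k/r$. Finally, multiply all lengths by $rn^2/\omega$. ∎

A *piece* is a connected set $P$ of nodes. Its *boundary edges* have exactly one endpoint in $P$, and these endpoints are its *ports*. Write $E(P)$ for the edges inside $P$, and $\|z\|_P^2=\sum_{e\in E(P)}w_ez_e^2$.

**Lemma 3.** In $O(n\log n)$ time, $T$ can be divided recursively into single nodes, cutting one edge at a time, so that every piece has at most three boundary edges and the recursion has depth $D=O(\log n)$.

*Proof.* If a piece has at most two boundary edges, cut an edge that leaves at most $3/4$ of its nodes on each side. Such an edge exists because degrees are at most three.

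If it has three boundary edges, let $v$ be the node where the paths between them meet. Cut the edges of the piece at $v$ in turn. Each cut detaches a piece with two boundary edges and leaves three on the piece containing $v$. After at most three cuts, that piece is $\{v\}$.

Sizes thus shrink by a factor of $3/4$ every four levels, and each level takes linear time. ∎

**Definition 2.** A *fragment* on $P$ is a pair $(X,c)$, where $X\subseteq U\cap P$ may be empty and $c\in\mathbb G^{E(P)}$. A *sketch* is a list of fragments whose sets are disjoint and cover $U\cap P$. At most $3R$ fragments are marked *open* and are numbered. The others are *closed*, and their number is the *size* of the sketch. The *signature* of a sketch consists of

- its *value* $\sum_{(X,c)}\sum_{x\in X}\|\phi(x)-c\|_P^2$;
- for each open fragment, the count $|X|$ and the numbers $I_b=\|\phi(b)-c\|_P^2$ for all ports $b$.

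A signature has at most $1+12R$ entries.

Suppose that cutting $f=v_1v_2$ divides $P$ into $P_1\ni v_1$ and $P_2\ni v_2$. Sketches on $P_1$ and $P_2$ are *joined* as follows.

1. Choose a partial matching between their open fragments, and a number $g\in\mathbb G$ for each pair. A pair $(X_1,c_1),(X_2,c_2)$ becomes $(X_1\cup X_2,c)$, where $c$ extends $c_1$ and $c_2$ by $c_f=g$.
2. Extend every other fragment of $P_i$ by the coordinates of $\phi(v_i)$ on $E(P)\setminus E(P_i)$.
3. Among the fragments arising from open ones, choose and number at most $3R$ that stay open. All others are closed.

We call these choices a *recipe*. There are $r^{O(r)}$ recipes.

**Lemma 4.** Fix a recipe. The size of the join is the sum of the two sizes plus a constant. Its counts and numbers $I_b$ are affine functions, with nonnegative coefficients, of the old counts and numbers $I_b$. Its value is the sum of the old values plus a polynomial in those same quantities, of degree at most two and with nonnegative coefficients.

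*Proof.* The claim about sizes is immediate. For the rest, note that $\phi$ is constant on $P_i$ in every coordinate outside $E(P_i)$. For a matched pair, put
$$J_1=w_f\bigl(\phi(v_1)_f-g\bigr)^2+I^{(2)}_{v_2},\qquad J_2=w_f\bigl(\phi(v_2)_f-g\bigr)^2+I^{(1)}_{v_1},$$
where superscripts indicate the two fragments. The pair adds $|X_1|J_1+|X_2|J_2$ to the value. Its count is $|X_1|+|X_2|$, and $I_b=I_b^{(i)}+J_i$ for each port $b\in P_i$.

An unmatched fragment of $P_1$ adds nothing to the value. If it is open, its $I_b$ is unchanged for $b\in P_1$ and equals $I_{v_1}+d(v_1,b)$ for $b\in P_2$. Fragments of $P_2$ are symmetric. ∎

Let $\gamma=1+1/(4rD)$. Two signatures are in the same *cell* if they have the same number of open fragments, and corresponding entries are either both zero or in one interval $[\gamma^j,\gamma^{j+1})$ with $j\in\mathbb Z$.

**Algorithm 1: NOPC**

*Input:* $T$, $k$, $\varepsilon$. *Output:* a partition into at most $k$ clusters.

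1. Apply Lemmas 2 and 3. Stop if a partition of cost zero is found.
2. For each single node, store all sketches with no empty closed fragment.
3. For each larger piece, from the bottom up, join all pairs of stored sketches by all recipes. In each cell, keep one sketch of least size.
4. On $T$, take a stored sketch of least value among those with no open fragment and size at most $k$. Return its nonempty sets.

A sketch is stored as its signature, its size, its recipe and pointers to its two constituents.

**Theorem 2.** For every tree metric and every $k$, NOPC returns a partition of cost at most $(1+\varepsilon)\,\mathrm{OPT}_k$. Its running time is $n\,(r\log n)^{O(r)}$, which is at most $r^{O(r)}n^{1+o(1)}$, where $r=\lceil5/\varepsilon\rceil$.

*Proof.* We work with the lengths of Lemma 2 and call their optimum $\mathrm{OPT}'$.

*A good sketch can be built by joins.* Take the partition of Theorem 1. Round each centroid $\mu_C$ coordinatewise to the nearest element of $\mathbb G$, obtaining $c^C$. A coordinate $p$ moves by at most $\min(p,1-p)$ and by at most $1/(2r)$. Its squared error is therefore at most $p(1-p)/r$. By (2) and (3), the total cost at these centers is at most $(1+1/r)^2\mathrm{OPT}'$.

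Let $T_C$ be the smallest subtree containing $C$. Define a sketch $\Sigma_P$ on each piece $P$. It has the fragment $(C\cap P,c^C|_{E(P)})$ for every $C$ such that $T_C$ meets $P$. This fragment is open exactly when a boundary edge of $P$ splits $C$. At most $3R$ fragments are open.

If $T_C$ meets both $P_1$ and $P_2$, then $f$ splits $C$, so both fragments are open and can be matched. If $T_C$ meets only $P_1$, then $C$ lies on the $v_1$-side of $f$. In that case $c^C$ agrees with $\phi(v_1)$ on $f$ and on $E(P_2)$. The case of $P_2$ is symmetric. A closed fragment is an entire cluster, and it stays closed. Hence $\Sigma_P$ is a join of $\Sigma_{P_1}$ and $\Sigma_{P_2}$.

The sketch $\Sigma_T$ has no open fragment, size at most $k$, and value at most $(1+1/r)^2\mathrm{OPT}'$.

*Trimming loses little.* Let $P$ have height $t$ in the recursion. We claim that some stored sketch has as many open fragments as $\Sigma_P$ and satisfies the following:

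- its size is at most that of $\Sigma_P$;
- its counts and numbers $I_b$ are at most $\gamma^t$ times those of $\Sigma_P$;
- its value is at most $\gamma^{2t}$ times that of $\Sigma_P$.

For $t=0$, the sketch $\Sigma_P$ itself is stored. For $t>0$, join the representatives on $P_1$ and $P_2$ by the recipe of $\Sigma_P$. Lemma 4 gives the bounds with $t-1$ in place of $t$. Passing to the sketch kept in the same cell does not increase the size, and multiplies each entry by at most $\gamma$. This proves the claim.

Since $\gamma^{2D}\le e^{1/(2r)}\le1+1/r$, the selected sketch has value at most $(1+1/r)^3\mathrm{OPT}'$. By (3), its partition costs no more than that. As $r\ge5$, we have $(1+1/r)^3\le2$. Lemma 2 now gives the ratio
$$(1+1/r)^3+1/r\le1+5/r\le1+\varepsilon.$$

*Running time.* Every nonzero signature entry lies in $[r^{-2},6rn^6]$, so it falls in one of $O(rD\log(rn))$ intervals. There are thus $(r\log n)^{O(r)}$ cells. There are $O(n)$ pieces, and Lemma 4 computes each join from signatures alone. This proves the first bound.

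For the second, distinguishing $\log n\le a^2$ from $\log n>a^2$ gives
$$(\log n)^a\le a^{2a}+(\log n)^{\sqrt{\log n}}.$$
Apply this with $a=O(r)$. ∎

A nondecreasing function of an ultrametric that fixes zero is again an ultrametric. Theorem 2 therefore also covers squared minimax distances, and kernel $k$-means with a Gaussian kernel of the minimax distance.

### 3.4 Exact solution for few clusters

**Theorem 3.** For every tree metric, an optimal partition can be found in time $n^{O(k)}$.

*Proof.* Enumerate the number of clusters and their sizes $n_1,n_2,\dots$. If $m_j$ objects of cluster $j$ lie below $e$, then (2) shows that $e$ contributes $w_e\sum_jm_j(n_j-m_j)/n_j$.

For each node and each vector $(m_j)$, store the least total contribution of the edges below that node. At a leaf, only unit vectors are feasible. At an inner node, try all ways of writing the vector as a sum of vectors of its children, and add the contributions of the edges to the children. At the root, read the entry $(n_j)$. ∎

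## 4 Hardness of the global optimum

**Theorem 4.** Consider objective (1) for the minimax distance of $n$ distinct integers on the real line, with coordinates bounded by a polynomial in $n$.

1. Deciding whether $\mathrm{OPT}_k$ is at most a given number is NP-hard. This holds even when the dendrogram, with tied merges combined, has depth bounded by an absolute constant.
2. The decision problem is W[1]-hard with parameter $k$.
3. There is no fully polynomial approximation scheme unless P = NP.

We reduce from graph homomorphism. Let $H$ and $G$ be simple graphs on $\{1,\dots,h\}$ and $\{1,\dots,\nu\}$, each with at least one edge. The question is whether some map $V(H)\to V(G)$ sends edges to edges. This is 3-coloring when $G=K_3$, which is NP-hard [16]. It is Clique when $H=K_h$, which is W[1]-hard in $h$ [17].

The reduction exploits an effect that medoids lack. A light, remote object pulls a centroid toward itself by an amount inversely proportional to the mass of the cluster. Its price for joining is then an affine function of a parameter of the object, and the mass of the cluster sets the slope. We first encode homomorphisms by choices of such affine functions, and then realize these choices by clusters.

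Below, "poly" denotes a positive quantity bounded by a fixed polynomial in $h+\nu$, and $x=y\pm z$ means $|x-y|\le z$. Parameters $Y,\delta,M,N$ are chosen in this order. A poly bound never depends on the parameter being chosen or on later ones. All numbers constructed are rationals computable in polynomial time.

### 4.1 Selecting lines

Give vertex $i$ of $G$ the code $\sigma(i)=2\nu i^2+i$. For $i\ne j$, the difference
$$\sigma(j)-\sigma(i)=(j-i)\bigl(2\nu(i+j)+1\bigr)$$
determines $(i,j)$: its residue modulo $2\nu$ gives $j-i$, and division then gives $i+j$. Put
$$S=\sigma(\nu),\qquad \psi(t)=2S(4ht-t^2),\qquad \Gamma=8Sh^2 .$$
Note that $\psi\le6Sh^2$ on $[1,h]$.

There is one *gadget* for each vertex and each edge of $H$, and we let $m$ be their number. A gadget is a list of affine functions, called *lines*. Vertex $a$ has the lines
$$\ell_{a,i}(t)=\psi(t)+2S(t-a)^2+\sigma(i)(t-a-1),\qquad i\in V(G),$$
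in which the quadratic terms cancel. An edge $e=\{a,b\}$ with $a<b$ has, for each ordered pair $(i,j)$ of adjacent vertices of $G$, the line
$$\ell_{e,ij}(t)=\Gamma+2St+\sigma(i)+\bigl(\sigma(j)-\sigma(i)\bigr)\frac{t-a}{b-a}.$$
The line $\ell_{a,i}$ *assigns* $i$ to $a$. The line $\ell_{e,ij}$ assigns $i$ to $a$ and $j$ to $b$.

All coefficients are at most poly in absolute value. All slopes are at least 1, and slopes within a gadget differ by at least $1/h$.

For every edge $e$ of $H$, endpoint $a\in e$ and integer $1\le s\le2S$, create a *probe* $p=(e,a,s)$ with
$$\tau_p=a,\qquad 2\xi_p=\Gamma+2Sa-\psi(a)+s>0 .$$
Its *price* at a line $\ell$ of gadget $g$ is
$$\pi_p(\ell)=\ell(\tau_p)+2\xi_p\mathbf 1[g\ne e].$$
Each line will also have a *fee* $\kappa(\ell)$, possibly negative. For a selection of one line $\ell_g$ from each gadget, let
$$\Phi=\sum_g\kappa(\ell_g)+\sum_p\min_g\pi_p(\ell_g).$$
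Let $\Phi^*$ be the minimum over all selections.

**Lemma 5.** Fees of absolute value at most poly can be chosen so that $\Phi^*=0$ if a homomorphism $H\to G$ exists, and $\Phi^*\ge1/2$ otherwise.

*Proof.* Fix a selection and an incidence $a\in e$. Let $\sigma$ and $\sigma'$ be the codes assigned to $a$ by gadgets $a$ and $e$, respectively. Probe $(e,a,s)$ has price $\Gamma+2Sa+s-\sigma$ at gadget $a$, and price $\Gamma+2Sa+\sigma'$ at gadget $e$.

No other gadget is cheaper than gadget $a$. Indeed, the line of gadget $a$ is below $\psi(a)$ at $t=a$. For a vertex $b\ne a$,
$$\ell_{b,i}(a)-\psi(a)\ge2S(a-b)^2-S(|a-b|+1)\ge0,$$
and every edge line is at least $\Gamma-Sh\ge\psi(a)$ at $t=a$.

The least price is therefore $\Gamma+2Sa-\sigma+\min(\sigma+\sigma',s)$. For an integer $0\le u\le2S$,
$$\sum_{s=1}^{2S}\min(u,s)=(2S+\tfrac12)u-\tfrac12u^2.$$
The $2S$ probes of this incidence thus pay
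$$\tfrac12(\sigma-\sigma')^2+f_a(\sigma)+\tilde f(\sigma')$$
in total, where
$$f_a(x)=2S(\Gamma+2Sa)+\tfrac12x-x^2,\qquad \tilde f(x)=(2S+\tfrac12)x-x^2 .$$

Set $\kappa(\ell_{a,i})=-\deg_H(a)f_a(\sigma(i))$ and $\kappa(\ell_{e,ij})=-\tilde f(\sigma(i))-\tilde f(\sigma(j))$. Then $\Phi$ is the sum of $\frac12(\sigma-\sigma')^2$ over all incidences. It vanishes exactly when all assignments agree, and such a selection exists exactly when a homomorphism does. Otherwise it is at least $1/2$. ∎

### 4.2 Realizing lines by subsets

Take a tree consisting of a hub and $m$ legs of length $4Y$, one per gadget. Call its metric $\rho$. We place three kinds of *sites* on it, and write $q_x$ for the mass of site $x$.

- An *anchor* lies at the tip of each leg. Its mass is chosen in Section 4.3.
- Probe $p=(e,a,s)$ lies on leg $e$ at distance $\xi_p$ from the hub. Its mass is $\delta\le1$.
- Each line gives an *item*. Order the lines $\beta_j+u_jt$ of a gadget by decreasing slope, and let $\kappa_j$ be their fees. Put $A_j=1/u_j$ and $A_0=\beta_0=\kappa_0=0$. Item $x_j$ has mass $q_j=A_j-A_{j-1}$. It lies on the leg of its gadget, at distance
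$$y_j=Y-\frac{A_j\beta_j-A_{j-1}\beta_{j-1}}{2q_j}$$
from the anchor.

The bounds on the slopes give $1/\mathrm{poly}\le q_j\le1$. Choose a positive integer $Y\le\mathrm{poly}$ so large that every $y_j$ lies in $[Y/2,3Y/2]$, every $\xi_p$ is at most $Y$, and every price is at most $2Y$.

Let $\rho_x$ be the distance from $x$ to its nearest anchor, which is the one on its own leg. Put $K(x,x')=\rho_x+\rho_{x'}-\rho(x,x')$. For items at distances $y$ and $y'$ from their anchors,
$$K=\begin{cases}2\min(y,y')\ge Y&\text{on the same leg},\\ 2y+2y'-8Y\le-2Y&\text{on different legs}.\end{cases} \tag{5}$$
For a probe $p=(e,a,s)$ and an item $x_j$ of gadget $g$,
$$K(p,x_j)=2y_j-2\xi_p\mathbf 1[g\ne e]. \tag{6}$$

Probes already have parameters $\tau_p$. Within each gadget, give item $x_j$ the parameter
$$\tau_{x_j}=\sum_{i<j}q_iK(x_i,x_j)+\delta\,\frac{A_j\kappa_j-A_{j-1}\kappa_{j-1}}{q_j}.$$
For a nonempty set $C$ of items and probes, with total mass $q(C)$, define
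$$F(C)=\frac1{q(C)}\Bigl(\sum_{x\in C}q_x\tau_x-\sum_{\{x,x'\}\subseteq C}q_xq_{x'}K(x,x')\Bigr).$$
Let $F^*$ be the minimum of $\sum_{i=1}^mF(C_i)$ over $m$ disjoint nonempty sets. They need not cover all items and probes. Let $n_{\rm pr}$ be the number of probes.

**Lemma 6.** One can choose $\delta\ge1/\mathrm{poly}$ so that
$$F^*=\delta(\Phi^*-2Yn_{\rm pr})\pm\delta/16 .$$

*Proof.* Call $C$ *good* if its items form a nonempty prefix $x_1,\dots,x_j$ of one gadget.

Suppose that $C$ is good, and let $\ell_j$ be the corresponding line. The items alone contribute exactly $\delta A_j\kappa_j$ to the numerator of $F(C)$. Telescoping gives $\sum_{i\le j}2q_iy_i=A_j(2Y-\beta_j)$. By (6), a probe $p\in C$, together with its pairs with items, contributes
$$\delta\Bigl(\tau_p-\sum_{i\le j}q_iK(p,x_i)\Bigr)=\delta A_j\bigl(\pi_p(\ell_j)-2Y\bigr).$$
Pairs of probes contribute $\pm\delta^2\mathrm{poly}$, and $A_j\le q(C)\le A_j+\delta n_{\rm pr}$. Hence
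$$F(C)=\delta\Bigl(\kappa_j+\sum_{\text{probes }p\in C}\bigl(\pi_p(\ell_j)-2Y\bigr)\Bigr)\pm\delta^2\mathrm{poly}. \tag{7}$$

Now suppose that $C$ is not good. If it contains only probes, then $F(C)\ge1-\delta\,\mathrm{poly}$, because $\tau_p\ge1$. Otherwise its numerator is, up to $\pm\delta\,\mathrm{poly}$, the sum of the following terms:

- $q_iq_jK(x_i,x_j)$, for $i<j$ in one gadget with $x_j\in C$ and $x_i\notin C$;
- $-q_xq_{x'}K(x,x')$, for items $x,x'\in C$ from different gadgets.

At least one term is present, and each is at least $1/\mathrm{poly}$ by (5). Also $1/\mathrm{poly}\le q(C)\le\mathrm{poly}$. In both cases, therefore, $F(C)\ge1/\mathrm{poly}-\delta\,\mathrm{poly}$.

By (7), good sets have $|F(C)|\le\delta\,\mathrm{poly}$, and $m$ disjoint good sets exist. For a sufficiently small inverse-polynomial $\delta$, every optimal family thus consists of good sets. Two prefixes of one gadget intersect, so such a family has exactly one prefix from each gadget. It defines a selection of lines, and every selection arises from a family of good sets.

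All prices are at most $2Y$. For a fixed selection, the sum of the main terms in (7) is therefore minimized by giving every probe to a cheapest gadget. That sum is $\delta(\Phi-2Yn_{\rm pr})$. Finally, take $\delta$ small enough that the total error is at most $\delta/16$. ∎

### 4.3 A weighted clustering instance

Give each anchor mass $M\ge1$, and set $k=2m$. Put $\eta_x=\tau_x+q_x\rho_x$ for items and probes, and $\eta_x=0$ for anchors. Let $\lambda=\max_x\eta_x$. Move every site to the end of a new pendant edge, attached at its old position, of length
$$L_x=(\lambda-\eta_x)/q_x\ge0.$$
The resulting tree metric is $d(x,x')=\rho(x,x')+L_x+L_{x'}$ for $x\ne x'$. Let $W$ be the optimum of the weighted problem with at most $k$ clusters, where
$$\operatorname{cost}_q(C)=\frac1{q(C)}\sum_{\{x,x'\}\subseteq C}q_xq_{x'}d(x,x').$$

**Lemma 7.** One can choose $M\le\mathrm{poly}$ and compute a number $c_1$ in polynomial time so that
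$$W=c_1+\delta\Phi^*\pm\delta/8.$$

*Proof.* Splitting a cluster never raises the cost, so we may restrict to exactly $2m$ nonempty clusters. The pendant edges contribute $\sum_{x\in C}L_xq_x\bigl(1-q_x/q(C)\bigr)$ to $\operatorname{cost}_q(C)$. It follows that
$$\operatorname{cost}_q(C)=\sum_{x\in C}q_xL_x-\lambda+\Theta(C),$$
where
$$\Theta(C)=\frac1{q(C)}\Bigl(\sum_{\{x,x'\}\subseteq C}q_xq_{x'}\rho(x,x')+\sum_{x\in C}q_x\eta_x\Bigr).$$
Thus only $\sum_C\Theta(C)$ depends on the partition. There are three cases.

- If $C$ has no anchor, substituting $\rho(x,x')=\rho_x+\rho_{x'}-K(x,x')$ gives exactly $\Theta(C)=\sum_{x\in C}q_x\rho_x+F(C)$.
- If $C$ has exactly one anchor $z$, then $\Theta(C)=\sum_{x\in C}q_x\rho(x,z)\pm\mathrm{poly}/M$.
- If $C$ has at least two anchors, then $\Theta(C)\ge M^2/(mM+\mathrm{poly})-\mathrm{poly}$.

In the first two cases $|\Theta(C)|\le\mathrm{poly}$. For a sufficiently large polynomial $M$, every optimal partition therefore separates the anchors. It then has exactly $m$ clusters without an anchor, and these can be any $m$ disjoint nonempty sets of items and probes.

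Up to an error of $\mathrm{poly}/M$, each remaining site is best assigned to its nearest anchor, where it pays $q_x\rho_x$. Hence
$$W=\sum_xq_x(L_x+\rho_x)-2m\lambda+F^*\pm\mathrm{poly}/M.$$
Choose $M$ so that the error is at most $\delta/16$, and apply Lemma 6. ∎

### 4.4 Unweighted points on a line

*Proof of Theorem 4.* Root the weighted tree at the hub. Let $\Delta\le\mathrm{poly}$ exceed the distance from the hub to every site. Attach $n_x=\lceil Nq_x\rceil$ new leaves to each site $x$, by edges that put them at distance exactly $\Delta$ from the hub. These $n=\sum_xn_x$ leaves are the objects. They are equidistant from the root, so their tree distance $d'$ is an ultrametric.

In a cluster, the new edges contribute their total length minus their average length. In a partition they therefore contribute between $c_2-k\Delta$ and $c_2$, where $c_2$ is their total length.

With the new edges contracted, (4) shows that the optimum equals the weighted optimum for the masses $n_x$. By (4) again, this lies between $NW$ and $(N+1/\min_xq_x)W$. Since $W\le\mathrm{poly}$,
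$$\mathrm{OPT}_k(d')=c_2+NW\pm\mathrm{poly}.$$
Choose $N\le\mathrm{poly}$ so that this error is at most $N\delta/32$ and $N\delta\ge16$.

Put $d''=\lceil nd'\rceil$. This is an ultrametric whose values on distinct objects are positive integers of size at most poly. Rounding up adds at most $n/2$ to the cost of any partition. Since $1/2\le N\delta/32$, Lemma 7 gives
$$\frac{\mathrm{OPT}_k(d'')}{n}=c_2+Nc_1+N\delta\Phi^*\pm\frac{3N\delta}{16}. \tag{8}$$
By Lemma 5, the threshold $n(c_2+Nc_1+N\delta/4)$ separates instances with a homomorphism from those without one. The margin on each side is at least $nN\delta/16\ge1$.

Finally, list the leaves in depth-first order $v_1,\dots,v_n$. Place them on the line with consecutive gaps $d''(v_i,v_{i+1})$. On a line, the minimax distance between two points is the largest gap between them. For $v_i$ and $v_j$, this gap equals $d''(v_i,v_j)$: all intermediate leaves lie below their lowest common ancestor, and some consecutive pair has that same lowest common ancestor. The minimax distance of these integers is thus exactly $d''$. Both $n$ and the coordinates are at most poly, and $n\ge h+\nu$.

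For $G=K_3$, each leg carries a bounded number of sites, so the dendrogram has bounded depth. This proves part 1.

For $H=K_h$, we have $k=h(h+1)$. This proves part 2.

The optimum is at most poly and the margin in (8) is at least 1. A $(1+\varepsilon)$-approximation with an inverse-polynomial $\varepsilon$ would therefore decide whether a homomorphism exists. This proves part 3. ∎

## 5 Conclusion

Under the minimax distance, medoids and centroids have different complexity. Optimal medoids can be chosen greedily, whereas the original path-based objective is NP-hard even on a line. Near-optimal partitions are much simpler than this hardness suggests: at a loss of $1+\varepsilon$, only $O(1/\varepsilon)$ clusters need to cross any edge of the dendrogram. This gives an almost-linear-time approximation scheme for every number of clusters. Unless P = NP, it can be neither made exact in polynomial time nor made fully polynomial.

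The results are theoretical. The dependence of NOPC on $\varepsilon$ is large, and we have not evaluated it experimentally. It remains open whether the width in Theorem 1 can be made sublinear in $1/\varepsilon$.

## References

[1] B. Fischer and J. M. Buhmann, "Path-based clustering for grouping of smooth curves and texture segmentation," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 25, 2003.

[2] Q. Liu and R. Zhang, "Global optimal path-based clustering algorithm," arXiv:1909.07774, 2019.

[3] B. Fischer, V. Roth, and J. M. Buhmann, "Clustering with the connectivity kernel," *NIPS*, 2003.

[4] A. Kumar, Y. Sabharwal, and S. Sen, "Linear-time approximation schemes for clustering problems in any dimensions," *J. ACM*, vol. 57, 2010.

[5] P. Awasthi, M. Charikar, R. Krishnaswamy, and A. K. Sinop, "The hardness of approximation of Euclidean k-means," *SoCG*, 2015.

[6] T. Bai, F. Fomin, and X. Xu, "Exact Euclidean k-means: Faster in the plane, hard beyond it," arXiv:2612.26377, 2026.

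[7] V. Cohen-Addad, P. N. Klein, and C. Mathieu, "Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics," *FOCS*, 2016.

[8] V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler, and O. Svensson, "Parallel and efficient hierarchical k-median clustering," *NeurIPS*, 2021.

[9] A. Beer, A. Draganov, E. Hohma, P. Jahn, C. M. M. Frey, and I. Assent, "Connecting the dots: Density-connectivity distance unifies DBSCAN, k-center and spectral clustering," *KDD*, 2023.

[10] A. Draganov, P. Weber, R. Jørgensen, A. Beer, C. Plant, and I. Assent, "Ultrametric cluster hierarchies: I want 'em all!," *NeurIPS*, 2025; arXiv:2502.14018.

[11] G. N. Frederickson, "Data structures for on-line updating of minimum spanning trees, with applications," *SIAM J. Comput.*, vol. 14, 1985.

[12] G. J. Woeginger, "When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)?," *INFORMS J. Comput.*, vol. 12, 2000.

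[13] M. Lampis, "Parameterized approximation schemes using graph widths," *ICALP*, 2014.

[14] I. S. Dhillon, Y. Guan, and B. Kulis, "Weighted graph cuts without eigenvectors: A multilevel approach," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 29, 2007.

[15] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[16] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[17] R. G. Downey and M. R. Fellows, "Fixed-parameter tractability and completeness II: On completeness for W[1]," *Theoret. Comput. Sci.*, vol. 141, 1995.
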